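# Sample Complexity of Bayesian CP-Rank Learning via Cumulant Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian CANDECOMP/PARAFAC (CP) methods learn the rank by fitting one hyperparameter per component. We ask how many entries any method needs for this task. The tensor has fixed order $N\ge3$, side $I$, and at most $R$ independent components, where $R\to\infty$ and $R=O(I)$. Factors are Bernoulli-Gaussian with unknown activities in a fixed interval $[T,1]$. Entries are sampled uniformly, with Gaussian noise of known variance $O(R)$, possibly zero. Suppose that $\log^2R/(N\log\varrho\,\log I)\to\beta$, where $\varrho=(1+\sqrt T)/(1-\sqrt T)$. In the worst case over the activities, exact rank learning takes $\Theta(RI)$ entries if $\beta>1$, $IR^{2-1/\beta+o(1)}$ entries if $1/2<\beta\le1$, and polynomially fewer than $I$ entries if $\beta<1/2$. If $R$ grows polynomially in $I$, even a sufficiently small constant relative error requires $\Omega(RI)$ entries. Analogous results hold for Gaussian components with unknown variances.

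**Index Terms:** Tensor completion, rank learning, Bernoulli-Gaussian prior, minimax lower bound, cumulants.

## I. Introduction

The rank of an incomplete tensor is rarely known in advance. Bayesian CP decomposition (CPD) starts from a generous working rank and gives each component a hyperparameter that can switch it off. Zhao et al. [2] use a variance. The CP generalized approximate message passing (CP-GAMP) algorithm of Cheng et al. [1] uses the activity of a Bernoulli-Gaussian (BG) prior, and prunes a component when its estimated activity falls below a threshold.

Both methods learn the rank while estimating all $NRI$ factor entries. The rank is only one integer, so much less data might suffice. Cheng et al. point in this direction when they propose moment matching [3] as a source of rank estimates before message passing begins.

This paper determines how far rank learning can be separated from reconstruction in that model. We consider cubic tensors of order $N\ge3$, uniform sampling, known noise variance $O(R)$, and a diverging working rank $R=O(I)$. The answer changes at $\log R\approx\sqrt{N\log\varrho\,\log I}$, where $\varrho$ depends only on the pruning threshold. Below this point, $o(RI)$ entries determine the rank. Above it, every method needs as many entries as there are factor parameters, up to a constant. The proportional limit studied in [1] lies far above it.

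There are three contributions. First, we bound the total variation distance between two CP models with equal low-order cumulants. The bound holds up to a constant multiple of $RI$ entries, even without noise. Second, we construct cumulant estimators that locate the critical rank from the other side. Third, we show that an exhaustive search finds the rank from $O(RI)$ entries, with no logarithmic factor.

## II. Related Work

The closest work is that of da Silva et al. [3]. They prove that low-order moments identify the CP rank when all components share a prior with nonzero means. Their closed-form ratio is undefined for centered factors and does not cover component-wise hyperparameters. Ashraphijuo et al. [4] bound the rank from a given completion, and [5] develops a row-wise, rank-adaptive message passing method. We know of no earlier matching sample bounds for rank learning under the priors of [1] or [2].

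Polynomial approximation paired with moment matching is the standard route to support-size estimation [6], [7], and we borrow that strategy. Khetan and Oh [8] use Chebyshev polynomials to estimate a generalized matrix rank from few entries. The additional difficulty here is that every observation mixes all components, and observations sharing an index are dependent.

Sums of random rank-one terms have been compared with Gaussian noise for masked matrices [9] and for tensors [10], [11]. De and Kunisky [11] also give cumulant-based low-degree bounds under masking and a brute-force test for the presence of a summand. Rush et al. [12] compare two planted graph models using low-degree polynomials. We compare two planted models that may both be far from Gaussian noise, and we allow arbitrary tests. Our proof obtains cumulant expansions by iterating Stein's identity, an idea found in [13], [14].

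## III. Bayesian CPD Model

Let
$$
\mathcal Y=\sum_{r=1}^R\mathcal X_r+\mathcal W\in(\mathbb R^I)^{\otimes N},
$$
where the terms are independent and $\mathcal W$ has i.i.d. $\mathcal N(0,v)$ entries. Component $r$ has a hyperparameter $\lambda_r\in[0,1]$. We treat two priors.

- **BG prior** [1]. $\mathcal X_r=a_r^{(1)}\circ\cdots\circ a_r^{(N)}$, with i.i.d. factor entries from $(1-\lambda_r)\delta_0+\lambda_r\mathcal N(0,1)$. Set $\nu=N$.
- **Gaussian scale (GS) prior**, as in [2] with the variances held fixed. $\mathcal X_r$ is $\sqrt{\lambda_r}$ times an outer product of independent standard Gaussian vectors. Set $\nu=1$.

**Assumption 1 (Large-system limit).** $N\ge3$ and $T\in(0,1)$ are fixed, $R\to\infty$, and $R=O(I)$. The noise variance is known and satisfies $0\le v=O(R)$.

**Assumption 2 (Hyperparameters and mask).** The unknown vector $\lambda$ is *admissible*, meaning $\lambda\in(\{0\}\cup[T,1])^R$. We observe $\Omega$ and $\mathcal Y_\Omega$, where $\Omega$ is an independent, uniformly random set of $m$ entries.

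Thus $T$ plays the role of the pruning threshold. The *rank* is $\#\{r:\lambda_r>0\}$. Let $P_\lambda$ be the law of the data. Let $m^\star$ be the least $m$ for which some, possibly randomized, estimator returns the rank with probability at least $2/3$ for every admissible $\lambda$.

Assumptions 1 and 2 apply throughout. Positive constants $c,C$ may change between lines and depend only on fixed quantities. Write
$$
k=\frac mI,\qquad p_d=\sum_r\lambda_r^d,\qquad \varrho(T)=\frac{1+\sqrt T}{1-\sqrt T},
$$
$$
j_\star=\frac{\log R}{\nu\log\varrho(T)},\qquad j_0=\frac{\log R}{\log\varrho(T^\nu)}.
$$

We view an entry as an edge on $N$ vertices, one from each mode. For a multiset $\alpha$ of edges, let $\kappa_\alpha(\lambda)$ be the corresponding joint cumulant of one component. By independence and sign symmetry, it vanishes unless $\alpha$ is connected and all its vertex degrees are even. In that case $|\alpha|=2l$ is even.

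A nonzero joint moment equals $\prod_u(\deg u-1)!!$ times a power of $\lambda$. The power is the number of vertices for BG and half the number of edges for GS. The moment-cumulant formula therefore gives
$$
\deg\kappa_\alpha\le\nu l,\qquad \text{absolute coefficient sum of }\kappa_\alpha\le(2l)^{Cl}. \tag{1}
$$
If $\alpha$ repeats a single edge, then $\kappa_\alpha$ is a polynomial in $\lambda^\nu$.

## IV. Method

### A. Indistinguishable Models of Different Rank

By (1), the cumulants of $\mathcal Y$ up to order $2j$ depend on $\lambda$ only through $p_1,\dots,p_{\nu j}$. We switch on new components while holding these sums fixed.

**Lemma 1.** Fix $\varrho_1>\varrho(T)$. If the integers $h,K\ge1$ satisfy $h\varrho_1^K\le cR$, there is a smooth path $\lambda:[0,1]\to[0,1]^R$ such that:

1. the endpoints are admissible and their ranks differ by $h$;
2. $p_1,\dots,p_K$ are constant;
3. the path has $\ell^1$ length $O(R)$, all coordinates are positive for $t>0$, and at least $R/3$ coordinates are identically one.

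**Proposition 1.** Let $m\le cRI$, $\log m=O(\log^2R)$, and $j\ge1$. Let $\lambda(t)$ be an absolutely continuous path in $[0,1]^R$ with property 3. Suppose that, outside a set of masks of probability $o(1)$, the cumulants of $\mathcal Y_\Omega$ up to order $2j$ do not depend on $t$. Then
$$
d_{\rm TV}(P_{\lambda(0)},P_{\lambda(1)})\le o(1)+\sqrt m\left(\frac{\sqrt{1+k}\,(\log R)^C}{R}\right)^{j}. \tag{2}
$$

Appendices A and B give the proofs.

### B. Rank Estimators

A *star* is a set of entries that share their first index and no other vertex. The cumulant estimator has three steps.

1. Extract vertex-disjoint stars of equal size from $\Omega$.
2. Estimate the power sums $p_d$ from cumulants of these stars.
3. Choose a polynomial $Q$ with $Q(0)=0$ and $Q\approx1$ on $[T,1]$, and round the estimate of $\sum_rQ(\lambda_r)$.

**Proposition 2.** Fix $\epsilon>0$. This estimator returns the rank with probability $1-o(1)$, uniformly over admissible $\lambda$, in each of the following cases:

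- (i) $R^{(2+\epsilon)j_0}\le m=o(I)$, using single entries;
- (ii) the prior is BG and $\sqrt I\,R^{(1+\epsilon)j_\star}\le m=o(I)$, using pairs;
- (iii) $m=\lceil IR^y\rceil$ for a fixed $y\in(0,1)$ and $I\ge R^{(2-y+\epsilon)j_\star}$, using large stars.

**Proposition 3.** If $m\ge CRI$, an exhaustive search returns the rank with probability $1-o(1)$, uniformly over admissible $\lambda$. It does not use the value of $v$.

Appendices C and D give the proofs.

## V. Sample Complexity of Rank Learning

### A. Exact and Approximate Rank

**Theorem 1.** Under Assumptions 1 and 2, with either prior, suppose
$$
\frac{\log^2R}{\nu\log\varrho(T)\,\log I}\to\beta\in[0,\infty].
$$

- (a) If $\beta>1$, then $m^\star=\Theta(RI)$.
- (b) If $1/2<\beta\le1$, then $m^\star=IR^{2-1/\beta+o(1)}$.
- (c) If $0<\beta\le1/2$, then $m^\star=I^{2\beta+o(1)}$ for GS, and $I^{2\beta-o(1)}\le m^\star\le I^{1/2+\beta+o(1)}$ for BG.
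- (d) If $\beta=0$, then $\log m^\star=(2+o(1))\log^2R/\log\varrho(T^\nu)$.

*Proof.* For finite $\beta$ we have $R=I^{o(1)}$ and $R^{j_\star}=I^{\beta+o(1)}$.

Proposition 3 gives the upper bound in (a) and at the endpoints $\beta=1$ and $\beta=1/2$. The rest of (b) follows from Proposition 2(iii) with any $y\in(2-1/\beta,1)$. The remaining upper bounds follow from cases (i) and (ii), since $j_0=j_\star$ for GS.

For the lower bounds it suffices to make (2) tend to zero. Fix a small $\epsilon>0$ and put $j=\lfloor(1-\epsilon)j_\star\rfloor$. Apply Lemma 1 with $h=1$, $K=\nu j$, and $\varrho_1$ close to $\varrho(T)$. The square of the last term in (2) is
$$
m\bigl((1+k)R^{-2+o(1)}\bigr)^j. \tag{3}
$$

In (a), $I\le R^{(1-c)j}$ and $j\to\infty$, so (3) tends to zero for $m\le cRI$.

In (b), take $m=\lceil IR^y\rceil$ with $0<y<2-1/\beta$. Then (3) equals $I^{1-(2-y)(1-\epsilon)\beta+o(1)}$, which tends to zero for small $\epsilon$.

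In (c), take $m=\lceil I^\mu\rceil$ with $0<\mu<2\beta$. Then (3) equals $I^{\mu-2(1-\epsilon)\beta+o(1)}$, which also tends to zero for small $\epsilon$.

In (d), take instead $j=\lfloor(1-\epsilon)j_0\rfloor$ and $m=\lceil R^{(2-\epsilon)j}\rceil=I^{o(1)}$. The observed edges are disjoint with probability $1-o(1)$, and their cumulants are then polynomials in the $\lambda_r^\nu$. Apply Lemma 1 with threshold $T^\nu$ and $K=j$, and take coordinatewise $\nu$th roots. Property 3 is preserved, and (3) tends to zero.

In every case $\log m=O(\log^2R)$, as Proposition 1 requires. ∎

**Theorem 2.** Under Assumptions 1 and 2, with either prior, suppose $R\ge I^\gamma$ for a fixed $\gamma>0$. There are $c>0$ and admissible $\lambda,\lambda'$ whose ranks differ by at least $cR$, such that $d_{\rm TV}(P_\lambda,P_{\lambda'})\to0$ whenever $m\le cRI$.

*Proof.* Take the constant $j=\lceil2+1/\gamma\rceil$ and $K=\nu j$. Lemma 1 then permits $h\ge cR$, and (3) is at most $R^{1+1/\gamma-j+o(1)}\to0$. ∎

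### B. Discussion

In the proportional limit of [1], no preprocessing step gives a uniformly consistent rank estimate from $o(RI)$ entries. Coarse estimates remain possible: the signal variance $p_\nu$ determines the rank within a factor $T^{-\nu}$. At the other extreme, when $\beta<1/2$, the exact rank can be learned although almost every slice is entirely unobserved.

All the lower bounds remain valid when $v$ must also be learned. By Proposition 3, so does the upper bound in Theorem 1(a).

### C. Limitations

The BG exponent is not determined for $0<\beta<1/2$, and the constants in Theorem 1(a) do not match. Proposition 3 is not computationally efficient. The results are asymptotic and worst-case over $\lambda$, and the hard instances have unequal hyperparameters. They do not contradict the synthetic experiments in [1], which use identically distributed components and many entries per parameter.

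## VI. Conclusion

Under Assumptions 1 and 2, CP-rank learning has a critical working rank at $\log R\sim\sqrt{\nu\log\varrho(T)\log I}$. Below it, cumulants of order $O(\log R)$ find the rank from a vanishing number of entries per factor parameter. Above it, a constant number of entries per parameter is necessary and sufficient.

## Appendix A. Proof of Lemma 1

Choose $[T',T'']\subset(T,1)$ with $1-T''\le T'$ and $\varrho_2:=\varrho(T'/T'')<\varrho_1$. Let $z_1(0),\dots,z_K(0)$ be its Chebyshev nodes. Set $n=\lfloor R/(3K)\rfloor$ coordinates equal to each $z_i(t)$, set $h$ coordinates equal to $t$, and set the rest equal to one.

Let $L_i(\cdot\,;z)$ be the Lagrange basis at the current nodes, and solve
$$
\dot z_i=-\frac hn L_i(t;z).
$$
For $1\le d\le K$, interpolation gives $\sum_iL_i(t;z)z_i^{d-1}=t^{d-1}$. Hence $\dot p_d=0$.

It remains to show that the solution exists on $[0,1]$. The initial nodes are at least $cK^{-2}$ from each other and from the endpoints. Their Lebesgue constant is at most $2K$. Suppose each node has moved by at most $\delta=c'K^{-3}$. For a polynomial $P$ of degree less than $K$, Markov's inequality on $[T',T'']$ gives
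$$
\|P\|_\infty\le2K\Bigl(\max_i|P(z_i)|+CK^2\delta\|P\|_\infty\Bigr).
$$
For small $c'$, it follows that $|L_i|\le4K$ on this interval. Chebyshev's extremal inequality then gives $|L_i|\le4K\varrho_2^K$ on $[0,1]$. By the hypothesis on $h$,
$$
|\dot z_i|\le CK^2h\varrho_2^K/R\le\delta/2.
$$
The nodes therefore never leave the assumed neighborhood. Every coordinate has speed at most one, and the three properties follow. ∎

## Appendix B. Proof of Proposition 1

Take $c$ small enough that $1+k\le I$. Any $p$ distinct edges all belong to $\Omega$ with probability at most $\rho^p$, where $\rho=k/I^{N-1}$. Put
$$
D=\lceil\log_2(mR^2)\rceil=O(\log^2R).
$$

### 1) The fixed components contain Gaussian noise

We use Oliveira's theorem [15]. Let $\zeta_1,\dots,\zeta_n\in\mathbb R^p$ be i.i.d., with $\mathbb E\zeta\zeta^\top=\mathrm{Id}$ and $\mathbb E(w^\top\zeta)^4\le L\|w\|^4$ for all $w$. If $n\ge C_L(p+\log(2/\delta))$, then $\sum_r\zeta_r\zeta_r^\top\succeq(n/2)\mathrm{Id}$ with probability at least $1-\delta$.

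Consider the components with $\lambda_r\equiv1$. Condition on $\Omega$ and on their factors in modes $2,\dots,N$. Their sum on $\Omega$ is Gaussian, with one covariance block for each mode-1 slice. Each block has the form $\sum_r\zeta_r\zeta_r^\top$, and the fourth-moment condition holds by Gaussian hypercontractivity.

Some slice contains at least $p$ entries with probability at most $mk^{p-1}/p!$. For small $c$, all slices are therefore small enough to apply the theorem with $\delta=e^{-c'R}$, except with probability $o(1)$. There are at most $m$ nonempty slices. So the whole covariance dominates $\sigma^2\mathrm{Id}$ with probability $1-o(1)$, where $\sigma^2=R/6$.

At a total variation cost of $o(1)$, we may thus replace the observations by
$$
\sigma G+U+\sum_{r:\lambda_r\not\equiv1}(\mathcal X_r)_\Omega.
$$
Given $\Omega$, these terms are independent, $G$ is standard Gaussian, and the law of $U$ does not depend on $t$.

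For a test $f:\mathbb R^\Omega\to[0,1]$, define $F(z)=\mathbb Ef(z+\sigma G)$. Then $\partial^\alpha F(z)=\sigma^{-|\alpha|}\mathbb E[f(z+\sigma G)\mathrm{He}_\alpha(G)]$. Orthogonality of the Hermite polynomials gives, at every $z$,
$$
\Bigl|\sum_\alpha b_\alpha\partial^\alpha F(z)\Bigr|^2\le\sum_\alpha\alpha!\,b_\alpha^2\,\sigma^{-2|\alpha|}. \tag{4}
$$

### 2) Expansion for one component

**Lemma 2.** Let $X$ be one component restricted to $\Omega$, with hyperparameter $\lambda\in(0,1]$. There are functions $\psi_\alpha$ of its factor entries such that, for every smooth $F$ with bounded derivatives of all orders,
$$
\partial_\lambda\mathbb EF(X)=\sum_{0<|\alpha|<D}\frac{\kappa_\alpha'(\lambda)}{\alpha!}\mathbb E\partial^\alpha F(X)+\sum_{|\alpha|=D}\mathbb E[\psi_\alpha\partial^\alpha F(X)]. \tag{5}
$$
If $k\le cR$, then, with the same $c$ and uniformly in $\lambda$,
$$
\mathbb E_\Omega\sum_{|\alpha|=D}\alpha!\,\mathbb E\psi_\alpha^2\le D^Cm(cR)^D. \tag{6}
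$$

*Proof.* First take the BG prior, so that $X_e=\prod_{u\in e}a_u$. With $\operatorname{sgn}0=0$, define
$$
(S\phi)(x)=\operatorname{sgn}(x)\int_0^\infty\phi\bigl(x+\operatorname{sgn}(x)y\bigr)e^{-|x|y-y^2/2}\,dy.
$$
For a BG variable $a$, Fubini's theorem on each half-line gives
$$
\mathbb E[\phi(a)(g(a)-g(0))]=\mathbb E[S\phi(a)\,g'(a)]. \tag{7}
$$
If $\phi(a)$ is centered, the left side equals $\mathbb E[\phi(a)g(a)]$. Note that $S(\mathrm{id})=\mathbf 1_{x\ne0}$, and that $S1$ is odd and bounded.

Since $\partial_\lambda\mathbb Eg(a)=\lambda^{-1}\mathbb E[g(a)-g(0)]$, we obtain
$$
\partial_\lambda\mathbb EF(X)=\lambda^{-1}\sum_{e\in\Omega}\sum_{u\in e}\mathbb E\Bigl[S1(a_u)\prod_{w\in e\setminus u}a_w\ \partial_eF(X)\Bigr].
$$

*Expansion rule.* Apart from the factor $\lambda^{-1}$, each term has the form
$$
\mathbb E\Bigl[\prod_u\phi_u(a_u)\,\partial_{e_1}\cdots\partial_{e_l}F(X)\Bigr],
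$$
where $u$ ranges over the vertices of $e_1,\dots,e_l$. If $\phi_u$ is centered, we can apply (7) at the *pivot* $u$. This replaces $\phi_u$ by $S\phi_u$, sums over a further edge $e\ni u$ of $\Omega$, and multiplies by $\prod_{w\in e\setminus u}a_w$. The product form is preserved.

Fix an ordering of the vertices and proceed as follows.

- **Rule A.** If some vertex has degree one, pivot at the first such vertex. Its function is $\mathrm{id}$ or $S1$, so it is centered.
- **Rule B.** Otherwise write
$$
\prod_u\phi_u=\prod_u\mathbb E\phi_u+\sum_u\Bigl(\prod_{w<u}\mathbb E\phi_w\Bigr)(\phi_u-\mathbb E\phi_u)\prod_{w>u}\phi_w.
$$
Leave the constant term as it is, and pivot at $u$ in the $u$th summand.

Stop at $D$ edges. The terms left behind form a constant-coefficient differential operator of order less than $D$. To identify it, take $F(x)=e^{i\xi\cdot x}$ and divide by $\mathbb Ee^{i\xi\cdot X}$. Its symbol agrees with $\partial_\lambda\log\mathbb Ee^{i\xi\cdot X}$ up to $O(\|\xi\|^D)$. This proves (5), with $\psi_\alpha=\sum_H\psi_H$. The sum is over *histories* $H$, meaning sequences of pivots and edges, whose edge multiset is $\alpha$.

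*Excess.* Let $s=1+(N-1)D-\#\{\text{vertices of }\alpha\}$. Each step contributes to $s$ the number of nonpivot vertices of its edge that were already present. Rule B can only follow a step with a positive contribution.

Call a step *regular* if it uses Rule A and contributes zero. There are at most $2s$ irregular steps. Mark the vertices of the first edge and of all edges added in irregular steps. A vertex lies in at most two regular edges: one that creates it and one for which it is the pivot. The marked vertices therefore have total degree at most $3N(2s+1)$.

*Size of one history.* An unmarked vertex carries $\mathrm{id}$, $\mathbf 1_{x\ne0}$, or the constant $\lambda$. Each has $L^2$ norm at most one.

For marked vertices, suppose $|\phi(x)|\le A(D+|x|)^d$ with $d\le D$. Since $(D+|x|+y)^d\le(D+|x|)^de^y$ for $y\ge0$, both $S\phi$ and $\mathbb E\phi$ satisfy this bound with $4A$ in place of $A$. Multiplication by $x$ raises $d$ by one, and repeated expectations have no further effect. Hence $|\phi_u(x)|\le(C(D+|x|))^{\deg u}$.

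Moreover, $\phi_u$ either vanishes at zero or is the mean of such a function. Thus $\|\phi_u\|_2\le\sqrt\lambda\,(CD)^{\deg u}$. The $N$ vertices of the first edge absorb the factor $\lambda^{-1}$, so
$$
\|\psi_H\|_2\le D^{C(s+1)}.
$$
At most $s$ steps repeat an edge, so also $\alpha!\le D^s$.

*Histories with the same multiset.* Given $\alpha$, the first pivot and edge have at most $ND$ choices. So does each of the at most $s$ uses of Rule B. Under Rule A the pivot is determined. The edge is also determined unless the pivot has degree at least three in $\alpha$. Such vertices are marked, and each is a Rule A pivot at most once. Hence at most $D^{C(s+1)}$ histories produce $\alpha$.

*Expected number of histories.* The first pivot and edge contribute $Nm$. An edge with $N-1$ new vertices contributes at most $I^{N-1}\rho=k$. Any other edge is either a repeat, with at most $D$ choices, or has a second old vertex and contributes at most $NDI^{N-2}\rho\le ND$.

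There are between $s/N$ and $s$ edges of these other kinds. Including their positions and the Rule B pivots, the expected number of histories with excess $s$ is at most $Nm\,D^{Cs}(cR)^{D-s/N}$. By Cauchy-Schwarz, the left side of (6) is at most
$$
m(cR)^D\sum_{s\ge0}D^{C(s+1)}(cR)^{-s/N}.
$$
This proves (6), because $D$ is polylogarithmic in $R$.

For the GS prior, write $X=\sqrt\lambda X^1$ and $F_\lambda(x)=F(\sqrt\lambda x)$. Start from
$$
\partial_\lambda\mathbb EF(X)=(2\lambda)^{-1}\sum_e\mathbb E[X_e^1\,\partial_eF_\lambda(X^1)]
$$
and run the same expansion with activity one. The remainder acquires the factor $\lambda^{D/2-1}/2\le1$, so the same bounds apply. ∎

### 3) Counting the cumulant terms

We claim that the expected number of connected multisets of $2l$ edges of $\Omega$ with all degrees even is at most
$$
(2l)^{Cl}\,m(1+k)^{l-1}. \tag{8}
$$
There are at most $(2l)^{2Nl}$ shapes. Consider one with $w$ vertices and $p$ distinct edges, of which $q$ have odd multiplicity. Then $p\le l+q/2$.

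The odd edges cover each of their vertices at least twice, so they span at most $Nq/2$ vertices. By connectedness, the remaining edges can be added so that each meets an earlier edge, apart from the first when $q=0$. Since $N\ge3$, this gives $w\le1+(N-1)p-q/2$. The expected number of copies is at most
$$
I^w\rho^p\le mk^{p-1}I^{-q/2}\le m(1+k)^{l-1},
$$
which proves (8).

### 4) Integration along the path

Differentiate the acceptance probability of the test with respect to $t$. Apply (5) to each moving component, conditionally on the others. The constant-coefficient terms combine to give the coefficient
$$
\frac1{\alpha!}\frac{d}{dt}\sum_r\kappa_\alpha(\lambda_r(t))
$$
in front of $\mathbb E\partial^\alpha F$. Outside the exceptional masks, this vanishes for $|\alpha|\le2j$.

By (1), (4), (6) and (8), the absolute derivative, integrated over the other masks, is at most $\|\dot\lambda\|_1$ times
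$$
\Bigl(\sum_{l>j}m(1+k)^{l-1}(D^C/R^2)^l\Bigr)^{1/2}+\bigl(D^Cm(6c)^D\bigr)^{1/2}.
$$
The series is at most twice its first term, since $k\le cR$. For $c\le1/24$, the second summand is at most $D^C/R^2$. The path has length $O(R)$, so integration gives (2). ∎

## Appendix C. Proof of Proposition 2

Fix $\delta>0$ small relative to $\epsilon$. Put $J=\lceil(1+\delta)j_0\rceil$ in case (i) and $J=\lceil(1+\delta)j_\star\rceil$ otherwise. Note that $J^{CJ}R^C=R^{o(J)}$.

### 1) Approximating the rank

Let $d_0=2N^2$. Bernstein's theorem [16, Thm. 8.2] states that a function bounded and analytic inside the Bernstein ellipse of parameter $\varrho_1$ has degree-$K$ approximations with uniform error $O(\varrho_1^{-K})$. It applies to $\lambda^{-d_0}$ on $[T,1]$ for every $1<\varrho_1<\varrho(T)$.

Multiplying the approximation by $\lambda^{d_0}$ gives a polynomial $Q$ of degree at most $\nu(J-1)$ with $|Q-1|\le1/(4R)$ on $[T,1]$. It is bounded on a fixed interval, so its coefficients are at most $C^J$. In case (i), make the same construction in the variable $\lambda^\nu$, with degree at most $J$.

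Then $\sum_rQ(\lambda_r)$ is within $1/4$ of the rank. It suffices to estimate this sum with error $o(1)$.

### 2) Recovering power sums

Let $M_n$ be the conditional $n$th moment of an entry given its mode-1 factor row. Let $\zeta_q$ be its conditional cumulant of order $2q$, which is a polynomial in $M_2,\dots,M_{2q}$. Define the *star cumulant*
$$
\Gamma_{q,s}=\kappa(\zeta_q,M_2,\dots,M_2),
$$
with $s\ge1$ copies of $M_2$. We claim that each required $p_d$ is a linear combination, with coefficients at most $J^{CJ}$, of $v$ and the following quantities:

- in (i), cumulants of one entry up to order $2J$;
- in (ii), joint cumulants of a two-entry star up to order $2J$;
- in (iii), the $\Gamma_{q,s}$ with $q\le N$ and $s\le J$, and two-entry cumulants of bounded order.

For GS and $d\ge2$, the order-$2d$ cumulant of an entry is $p_d$ times a positive integer, which counts connected Wick pairings. Also $\Gamma_{1,d-1}=2^{d-1}(d-1)!\,p_d$. This proves the claim for GS.

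For BG we use an inversion bound. Suppose a matrix is unitriangular with respect to an integer grading in $[0,CJ]$. Suppose also that, in each row, the entries changing the grade by $n\ge1$ have absolute sum at most $J^{Cn}$. Rescaling the grades by powers of $3J^C$ makes the off-diagonal row sums at most $1/2$. The inverse therefore has entries at most $J^{C'J}$.

*Single entries and pairs.* For independent standard Gaussians $g_1,\dots,g_N$, define the formal series
$$
\Psi(z)=\mathbb Ee^{zg_2\cdots g_N}-1,
$$
$$
A=\mathbb E[\Psi(z_1g_1)+\Psi(z_2g_1)],\qquad B=\mathbb E[\Psi(z_1g_1)\Psi(z_2g_1)].
$$
After removal of the known noise term, the cumulant generating series of a two-entry star is
$$
\sum_r\log(1+\lambda_r^NA+\lambda_r^{2N-1}B)=\sum_{i+i'\ge1}\frac{(-1)^{i+i'-1}(i+i'-1)!}{i!\,i'!}\,p_{Ni+(2N-1)i'}A^iB^{i'}.
$$
Give $u_1=z_1^2+z_2^2$ grade one and $u_2=z_1^2z_2^2$ grade two. Then $2A=u_1+\cdots$ and $4B/3=u_2+\cdots$, where the omitted terms have higher grade. In both series, the coefficients of grade $n$ have absolute sum at most $(2n)^{Cn}$.

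It follows that $(2A)^i(4B/3)^{i'}$, truncated at grade $J$, equals $u_1^iu_2^{i'}$ plus terms satisfying the inversion hypothesis. We recover $p_{Ni+(2N-1)i'}$ whenever $i+2i'\le J$. Taking $0\le i'<N$ covers every $d\in[d_0,N(J-1)]$, which proves the claim in (ii). Setting $z_2=0$ proves it in (i).

*Large stars.* Write an entry of one component as $ab$, where $a$ is its mode-1 factor. Additivity of cumulants gives $\Gamma_{q,s}=\sum_r\Pi_{q,s}(\lambda_r)$, where
$$
\Pi_{q,s}(\lambda)=\kappa_{2q}(b)\,\lambda^{(N-1)s}\,s!\,[z^s]\frac{\lambda\,\mathbb E[g_1^{2q}e^{zg_1^2}]}{1+\lambda((1-2z)^{-1/2}-1)}.
$$
The fixed polynomial $\kappa_{2q}(b)$ has degree $(N-1)q$. Expanding the denominator shows that $\Pi_{q,s}$ has degree exactly $Ns+(N-1)q+1$, with a nonzero integer leading coefficient. The coefficient $n$ places below is at most $J^{Cn}$ times the leading one in absolute value.

Every degree $d\in[5N^2,NJ]$ occurs with $1\le q\le N$ and $4N\le s\le J$. These polynomials are divisible by $\lambda^{d_0}$. Adjoin the monomials of degrees $d_0,\dots,5N^2-1$, whose power sums come from pair cumulants of bounded order. The inversion bound now proves the claim in (iii).

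### 3) Extracting independent stars

With probability $1-o(1)$, we can thin $\Omega$ to a Bernoulli mask of expected size $m/2$. We then find $n$ vertex-disjoint stars with probability $1-o(1)$, as follows.

In (i), a sampled entry meets another with probability $O(m/I)=o(1)$. This leaves $n\ge cm$ isolated entries.

In (ii), the number of mode-1 slices with exactly two entries is binomial, with mean $\Theta(m^2/I)\to\infty$. An expected fraction $O(m/I)$ of them have a collision in another mode. This leaves $n\ge cm^2/I$ pairs.

In (iii), keep the first $I'=\lfloor I/R^3\rfloor$ slices. Each has at least $k/4$ entries with probability $1-o(1)$. The expected number of collisions among their entries in other modes is $O((I'k)^2/I)=o(I')$. This leaves $n\ge cI/R^3$ stars of size $k'=\lfloor k/4\rfloor$.

The selection depends only on the mask, so the selected stars are i.i.d.

### 4) Estimation error

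Let $V=\mathbb EY_e^2$. The Marcinkiewicz-Zygmund inequality gives
$$
\|Y_e\|_p+\|M_2-V\|_p\le p^C\sqrt R\qquad(p\ge2).
$$
In (i) and (ii), a monomial of degree $d\le2J$ thus has $L^2$ norm at most $(J^C\sqrt R)^d$. Apply Chebyshev's inequality to the $O(J^2)$ sample moments, and substitute them into the moment-cumulant formula. With probability $1-o(1)$, all cumulant errors are at most $J^{CJ}R^J/\sqrt n$.

In (iii), define $\widehat{\mathbb E}[M_{n_1}\cdots M_{n_t}]$ by averaging $Y_{e_1}^{n_1}\cdots Y_{e_t}^{n_t}$ over ordered tuples of distinct edges in a star, and then over stars. This is unbiased and extends linearly, with $\widehat{\mathbb E}1=1$. Cumulants of order at least two computed from $\widehat{\mathbb E}$ are invariant under constant shifts. We may therefore analyze them with $M_2-V$ in place of $M_2$.

Let $U$ be the average of $\prod_{i\le t}P_i(Y_{e_i})$ over such tuples in one star. Given the common factor row, the entries are i.i.d. Split each $P_i(Y_e)$ into its conditional mean $\bar P_i$ and a centered part. A term with $l$ centered parts is a degenerate U-statistic, whose conditional second moment gains the factor $\binom{k'}l^{-1}\le(t/k')^l$. Hölder's inequality gives
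$$
\|U\|_2\le\prod_{i\le t}\Bigl(\|\bar P_i\|_{2t}+\sqrt{t/k'}\,\|P_i(Y_e)\|_{2t}\Bigr).
$$
A factor $Y_e^2-V$ costs at most $J^CR^{1-y/2}$. The boundedly many other factors in each required cumulant cost $R^C$ in total. The same Chebyshev argument bounds all cumulant errors by $J^{CJ}R^CR^{(1-y/2)J}/\sqrt n$.

In each case, the hypothesis makes these errors at most $R^{-cJ}$ for small $\delta$. The linear combinations in steps 1 and 2 multiply them by $R^{o(J)}$, so the final error is $o(1)$. ∎

## Appendix D. Proof of Proposition 3

Use the normalized inner product $\langle x,y\rangle=x^\top y/I$. Identify a tensor $\mathcal Z'=\sum_rb_r^{(1)}\circ\cdots\circ b_r^{(N)}$ with the form
$$
\mathcal Z'(x_1,\dots,x_N)=\sum_r\prod_n\langle b_r^{(n)},x_n\rangle.
$$
Put $\eta=I^{-1/3}$. Call a decomposition *regular* if, in every mode, for all $x$ and all $r\ne r'$,
$$
\langle b_r,b_r\rangle\ge T/2,\qquad I^{-1}\sum_ib_{ir}^4\le4,
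$$
$$
|\langle b_r,b_{r'}\rangle|\le\eta,\qquad\sum_r\langle b_r,x\rangle^2\le L\langle x,x\rangle.
$$
For a large constant $L$, the active components of the true signal $\mathcal Z$ are regular with probability $1-o(1)$. This follows from standard concentration and operator-norm bounds for independent sub-Gaussian entries, since $R=O(I)$.

Thin to a Bernoulli mask $\Omega'$ of expected size $m/2$, and define
$$
\widehat{\mathcal Z}(x)=\frac2m\sum_{e\in\Omega'}Y_e\prod_n(x_n)_{e_n}.
$$
There are $2^{NI}$ tuples of sign vectors. Symmetrization and the maximal inequality for sub-Gaussian variables give
$$
\mathbb E\max_{x\in\{\pm1\}^{NI}}|\widehat{\mathcal Z}(x)-\mathcal Z(x)|\le C\sqrt{RI/m}+C\sqrt{v/I^{N-1}}.
$$
The last term is $o(1)$. Conditionally on $\mathcal Y$, the maximum has variance at most $Cm^{-1}I^{-N}\|\mathcal Y\|_F^2$, by the Efron-Stein inequality. The symmetrization bound also holds conditionally, and $I^{-N}\|\mathcal Y\|_F^2\le CR$ with probability $1-o(1)$. Hence, for any fixed $\epsilon>0$, the maximum is at most $\epsilon$ with probability $1-o(1)$ once $m\ge C_\epsilon RI$.

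The estimator returns the least number of terms in a regular decomposition $\mathcal Z'$ that is within $\epsilon$ of $\widehat{\mathcal Z}$ on sign vectors. By multilinearity, $|\mathcal Z-\mathcal Z'|\le2\epsilon$ on $[-1,1]^{NI}$.

Both forms are bounded by $C\prod_n\langle x_n,x_n\rangle^{1/2}$. Clipping a vector with fourth moment at most 4 at level $M$ changes it by at most $2/M$ in normalized norm. On such vectors,
$$
|\mathcal Z(x)-\mathcal Z'(x)|\le2\epsilon M^N+C/M=:\epsilon', \tag{9}
$$
and $\epsilon'$ can be made an arbitrarily small constant.

Fix a true component $r$, and write $o_{r'}^{(n)}=|\langle a_r^{(n)},b_{r'}^{(n)}\rangle|$. At the factors of this component, $\mathcal Z$ is at least $(T/2)^N-C\eta$. By (9),
$$
c\le\sum_{r'}\prod_no_{r'}^{(n)}\le C\Bigl(\max_{r'}\min\{o_{r'}^{(1)},o_{r'}^{(2)}\}\Bigr)\sum_{r'}(o_{r'}^{(1)}+o_{r'}^{(2)})\,o_{r'}^{(3)}.
$$
The last sum is bounded, by Cauchy-Schwarz. So some component $\pi(r)$ of $\mathcal Z'$ has overlap at least $c$ with component $r$ in both of the first two modes.

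Suppose $\pi(r_1)=\pi(r_2)=r'$ with $r_1\ne r_2$, and evaluate both forms at
$$
x=\bigl(a_{r_1}^{(1)},a_{r_2}^{(2)},b_{r'}^{(3)},\dots,b_{r'}^{(N)}\bigr).
$$
In each term of $\mathcal Z(x)$, one of the first two factors is at most $\eta$ in absolute value. Cauchy-Schwarz on two other modes gives $|\mathcal Z(x)|\le C\eta$. In $\mathcal Z'(x)$, the term $r'$ has absolute value at least $c^2(T/2)^{N-2}$, and the other terms total at most $C\eta$. This contradicts (9).

Hence $\pi$ is injective. Exchanging the two decompositions shows that they have the same number of terms. ∎
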